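# Randomly Shifted Lattice Rules with Defensive Bridge Sampling: A Uniform, Nearly First-Order Rate for Bonds with Bounded Log-Rate Variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Error bounds for lattice rules with importance sampling are usually proved for one integrand at a time. We ask which importance densities keep their rate over a whole family of contracts. We study zero-coupon bonds in the Rendleman–Bartter model with initial rate $r_0\le1$, volatility $\sigma$ and maturity $d$, subject to $\sigma^2d\le T$. We generate the Laplace density by a bridge construction and make each input of level $l$ a Cauchy variable with probability $2^{-1-l^2}$. With this density, which does not depend on the sample size, a randomly shifted lattice rule with a prime number $N$ of points and a random generating vector has mean relative error at most $C(T,\epsilon)N^{-1+\epsilon}$ for every such bond. In contrast, mixtures of a bounded number of Gaussian or multivariate Student densities, chosen freely for each bond but independently of $N$, have uniform order at most $1/8$, however the sample points are coupled. The upper bound follows from a dimension-independent theorem for holomorphic integrands that may have infinite Gaussian variance.

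**Keywords:** importance sampling; quasi-Monte Carlo; lattice rules; defensive mixtures; Hardy's inequality

**MSC:** 65C05; 65D30; 91G60

## 1. Introduction

Prices and likelihoods are often integrals against a Gaussian measure. For smooth integrands of moderate growth, randomly shifted lattice rules improve the Monte Carlo rate $O(N^{-1/2})$ to $O(N^{-1+\epsilon})$ [1]. Wang and Zheng [2] studied these rules together with optimal drift importance sampling (ODIS) and Laplace importance sampling (LapIS). One of their examples is a zero-coupon bond in the Rendleman–Bartter model. They note that their condition for LapIS becomes harder to meet as the maturity grows. This suggests a design question: can the importance density be chosen so that one bound $CN^{-1+\epsilon}$ on the relative error holds for short and long bonds alike?

For a fixed integrand, the thin tails of the Laplace density have well-known remedies. These include Student densities [3,4] and defensive mixtures [5,6]. Several kinds of uniformity have also been studied. Laplace-based methods are robust to small noise in a fixed dimension [7]. Boundary-damping importance sampling gives dimension-independent rates under conditions on the decay of the variables [8,9]. Ouyang, Dick and Ye [10] recently proved a mean error $O(N^{-1+\epsilon})$ for lattice rules with the Brownian bridge, uniformly in the number of time steps. Their payoffs grow at most exponentially, and their constant depends on bounds for the coefficients of the model. These results do not answer our question. For long bonds, the dimension grows, the price tends to zero, and the Laplace weight has infinite variance, all at once.

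Our contributions are as follows. Theorem 1 is a dimension-independent error bound for holomorphic integrands that may grow like $\exp(\theta|z|^2/2)$, $\theta<1$, outside a box with rapidly growing sides. Theorem 2 answers the question affirmatively for all bonds with $r_0\le1$ and $\sigma^2d\le T$, using an explicit density with no tuning parameter. Theorem 3 shows that the usual remedies cannot do this if the density is independent of $N$. Mixtures of boundedly many Gaussian or multivariate Student densities do not even retain the Monte Carlo rate.

We borrow several ideas. Defensive mixtures are due to Hesterberg [5], and coordinate-dependent changes of the tails appear in [8,9]. Random generating vectors are combined with a bridge in [10]. Weighted sums of locally supported basis functions are used in [11], and later for lattice rules in [12]. Lower bounds through mass that the sample misses appear in [13].

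The paper is organized as follows. Section 2 collects the preliminaries. Section 3 proves the general error bound. Section 4 treats the bond, and Section 5 concludes. A one-dimensional estimate is proved in Appendix A.

## 2. Preliminary

### 2.1. Randomly Shifted Lattice Rules

Let $N$ be prime. Let $a$ be uniform on $\{1,\dots,N-1\}^d$ and let $\Delta$ be independent and uniform on $(0,1)^d$. The lattice rule is
$$Q(f)=\frac1N\sum_{i=1}^Nf\Big(\Big\{\frac{ia}N+\Delta\Big\}\Big).$$
For $f\in L^2$, its root mean square error over $\Delta$, denoted by $e_a(f)$, satisfies [14]
$$e_a(f)^2=\sum_{h\ne0,\ h\cdot a\equiv0\ (\mathrm{mod}\ N)}|\hat f(h)|^2 .$$

Put $\omega(n)=N$ if $n$ is a nonzero multiple of $N$, and $\omega(n)=1$ otherwise. If $h\notin N\mathbb Z^d$, then $h\cdot a\equiv0$ has probability at most $1/(N-1)$. Since $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^p}$ for $1<p<2$, we obtain
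$$\mathbb E\,e_a(f)^p\le\frac1{N-1}\sum_{h\in\mathbb Z^d}|\hat f(h)|^p\prod_{j=1}^d\omega(h_j).\tag{1}$$

### 2.2. Importance Sampling with Defensive Inputs

Let $\phi$ and $\phi_d$ be the standard normal densities on $\mathbb R$ and $\mathbb R^d$, and let $\kappa(x)=1/(\pi(1+x^2))$. For $0<\alpha\le1/2$, put
$$q_\alpha=(1-\alpha)\phi+\alpha\kappa,\qquad v_\alpha=\phi/q_\alpha,$$
and let $\Phi_\alpha$ be the distribution function of $q_\alpha$. Given $F$ on $\mathbb R^d$ and $\alpha_1,\dots,\alpha_d$, define
$$f(u)=F(z)\prod_{j=1}^dv_{\alpha_j}(z_j),\qquad z_j=\Phi_{\alpha_j}^{-1}(u_j).\tag{2}$$
Then $Q(f)$ is an unbiased estimator of $\int F\phi_d$.

### 2.3. Two Classical Inequalities

We use Hardy's inequality and the sharpness of its constant [15]:
$$\sum_k\frac{(\xi_1+\dots+\xi_k)^2}{k^2}\le4\sum_k\xi_k^2,\qquad\sup_g\int_0^\infty\frac{g(t)^2}{t^2}\,dt=4.\tag{3}$$
The supremum is over nonnegative $g\in C_c^\infty(0,\infty)$ with $\int g'^2=1$.

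For $1<p\le2$, complex $L^p$ spaces satisfy [16]
$$\tfrac12\big(\|X+Y\|_p^2+\|X-Y\|_p^2\big)\ge\|X\|_p^2+(p-1)\|Y\|_p^2 .$$
Let $g$ have mean $\bar g$ on a probability space, and take $X=(g+\bar g)/2$ and $Y=(g-\bar g)/2$. Since $\|X\|_p\ge|\bar g|$, this gives
$$\|g\|_p^2\ge|\bar g|^2+\tfrac{p-1}2\|g-\bar g\|_p^2.\tag{4}$$

## 3. Main Results

Fix $1<p<2$ and $0<\theta<1$. Write
$$\nu=\frac{2p}{2-p},\qquad s=1-\frac1p,\qquad\Omega_\rho(z)=\exp\Big(\frac\theta2\big(|\operatorname{Re}z|-\rho\big)_+^2\Big),$$
and
$$\eta(\rho,\alpha)=\rho^{-\nu}+\alpha^{s/2}+\alpha^{-1}e^{-\rho}.$$

**Assumption 1 (Growth).** *The function $F$ is holomorphic on $\{z\in\mathbb C^d:|\operatorname{Im}z_j|<\rho_j\text{ for all }j\}$, and there $|F(z)|\le M\prod_j\Omega_{\rho_j}(z_j)$.*

**Assumption 2 (Summability).** *$\sum_j\eta(\rho_j,\alpha_j)\le S$.*

The main tool is a one-dimensional estimate whose constant is close to one. It is proved in Appendix A.

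**Lemma 1.** *Let $\rho\ge\rho_0>0$ and $0<\alpha\le1/2$. There is a probability measure $m$ on the strip $|\operatorname{Im}z|<\rho$ with the following property. If $g$ is holomorphic on the strip, $g/\Omega_\rho$ is bounded, and $c_h=\int_{\mathbb R}g\,e^{-2\pi ih\Phi_\alpha}\phi\,dx$, then*
$$\Big(\sum_{h\in\mathbb Z}\omega(h)|c_h|^p\Big)^{1/p}\le\big(1+C\eta(\rho,\alpha)\big)\,\|g/\Omega_\rho\|_{L^p(m)}.\tag{5}$$
*The constant $C$ depends only on $p$, $\theta$ and $\rho_0$.*

**Theorem 1.** *Under Assumptions 1 and 2, the function (2) satisfies*
$$\sup|f|\le CM,\qquad\big(\mathbb E\,e_a(f)^p\big)^{1/p}\le CMN^{-1/p}$$
*for every prime $N$. The constant $C$ depends only on $p$, $\theta$ and $S$.*

**Proof.** For real $|x|\le\rho$, we have $\Omega_\rho v_\alpha\le1+2\alpha$. For $|x|>\rho$, we have
$$\Omega_\rho v_\alpha\le e^{\theta x^2/2}\phi/(\alpha\kappa)\le C\alpha^{-1}e^{-\rho}.$$
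Hence $\sup_{\mathbb R}\Omega_\rho v_\alpha\le1+C\eta(\rho,\alpha)$, which proves the first bound.

For the second, note that $\rho_j\ge S^{-1/\nu}$ and
$$\hat f(h)=\int_{\mathbb R^d}F(z)\prod_je^{-2\pi ih_j\Phi_{\alpha_j}(z_j)}\phi(z_j)\,dz .$$
Fix $h_2,\dots,h_d$, and apply the $p$th power of (5) to the integral over $z_2,\dots,z_d$, viewed as a function of $z_1$. Move the sum over $h_2,\dots,h_d$ inside the resulting integral, and repeat in the next variable. After $d$ steps,
$$\sum_h|\hat f(h)|^p\prod_j\omega(h_j)\le\prod_j\big(1+C\eta(\rho_j,\alpha_j)\big)^p\int\frac{|F|^p}{\prod_j\Omega_{\rho_j}^p}\,dm_1\cdots dm_d\le e^{pCS}M^p.$$
Now apply (1). $\square$

**Remark 1.** If $\theta>1/2$, then $F$ need not be square integrable against $\phi_d$. The theorem therefore covers integrands outside the reproducing kernel Hilbert spaces used in [1,2].

## 4. Case Study: The Rendleman–Bartter Model

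### 4.1. The Model and the Estimator

As in [2], the bond price is $P=\int G\phi_d$, where
$$G(z)=\prod_{k=0}^d\frac1{1+r_k},\qquad r_k=r_0\exp\Big(-\frac{k\sigma^2}2+\sigma(z_1+\dots+z_k)\Big).$$
The variance of $\log r_d$ is $\sigma^2d$. We consider the family
$$\mathcal B_T=\{(r_0,\sigma,d):0<r_0\le1,\ \sigma>0,\ d\ge1,\ \sigma^2d\le T\}.$$
In Sections 4.1 and 4.2, constants depend only on $T$ and $p$.

Let $\mu_*$ be the unique maximizer of $G\phi_d$. (The continuous-time version of this maximization is studied in [17].) With $\ell(x)=\log(1+e^x)$, put
$$x_k=\log r_k(\mu_*),\qquad b_k=\ell'(x_k),\qquad w_k=\ell''(x_k)=b_k(1-b_k).$$
Stationarity gives $\mu_{*,k}=-\sigma\sum_{j\ge k}b_j$. Write $\xi=z-\mu_*$, and let $y_k=\sigma(\xi_1+\dots+\xi_k)$ be the corresponding path, with $y_0=0$. Then
$$G\phi_d\propto\exp\Big(-\tfrac12|\xi|^2-\sum_{k=1}^dD_k(y_k)\Big),\qquad D_k(y)=\ell(x_k+y)-\ell(x_k)-b_ky.\tag{6}$$
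The Laplace density is proportional to $\exp(-\frac12|\xi|^2-\frac12\sum_kw_ky_k^2)$. Let $\Sigma_*$ be its covariance matrix.

Under this density, $y$ is a Gaussian Markov chain, and we generate it by a bridge. At level $0$, draw $y_d$. At each level $l\ge1$, take every interval $[m,n]$ between consecutive indices already drawn with $n-m\ge2$. Draw $y_{\lfloor(m+n)/2\rfloor}$ from its conditional law given $y_m$ and $y_n$. Each draw uses one standard normal input $\zeta_j$, so that
$$y_k=\sum_{j=1}^d\psi_j(k)\zeta_j,\qquad|\zeta|^2=|\xi|^2+\sum_kw_ky_k^2.\tag{7}$$
With $P_*=G(\mu_*)e^{-|\mu_*|^2/2}(\det\Sigma_*)^{1/2}$, we have $P=P_*\int W\phi_d$, where
$$W(\zeta)=\exp\Big(\sum_kR_k(y_k)\Big),\qquad R_k(y)=\tfrac12w_ky^2-D_k(y).$$

Our estimator is
$$\hat P=P_*\,Q(f),\tag{8}$$
where $f$ is given by (2) with $F=W$, and $\alpha_j=2^{-1-l^2}$ for the inputs of level $l$. Once the mode and the bridge coefficients are known, one sample needs $O(d)$ operations and $d$ scalar inversions.

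### 4.2. A Uniform Error Bound

We first describe the mode.

**Lemma 2.** *On $\mathcal B_T$, we have $w_k\le b_k\le e^{x_k}\le2b_k\le4w_k$ and, for $1\le k\le d$,*
$$\frac{2e^{-k\sigma^2/2}}{(k+k_0)^2}\le\sigma^2e^{x_k}\le\frac C{k^2},\qquad k_0=\sqrt{\frac2{\sigma^2r_0}}.\tag{9}$$
*Moreover, there is $\theta_0=\theta_0(T)<1$ such that $\sum_kw_ky_k^2\le\theta_0|\zeta|^2$ for all real $\zeta$.*

**Proof.** Put $s_k=\sigma^2\sum_{j\ge k}b_j$, with $s_{d+1}=0$. Then $x_{k-1}-x_k=s_k+\sigma^2/2$. Thus $x_k$ decreases from $x_0\le0$, so $b_k\le1/2$, which gives the first inequalities.

By convexity, $\ell(x_{j-1})-\ell(x_j)\ge b_js_j$. Hence
$$s_{k+1}^2=\sum_{j>k}(s_j^2-s_{j+1}^2)\le2\sigma^2\sum_{j>k}b_js_j\le2\sigma^2\ell(x_k).$$
In particular, $s_1\le\sqrt{2T}$. For $1\le k<d$, the bound $\ell(x_k)\le2b_k$ gives $s_{k+1}^2\le4(s_k-s_{k+1})$, and therefore
$$\frac1{s_{k+1}}-\frac1{s_k}\ge\frac1{4+s_{k+1}}\ge\frac1{4+\sqrt{2T}}.$$
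It follows that $s_k\le C/k$. Since $b_k$ decreases, $k\sigma^2b_k/2\le s_{\lceil k/2\rceil}$, and the upper bound in (9) follows. By (3), $\sum_kw_ky_k^2\le C|\xi|^2$. By (7), we may take $\theta_0=C/(1+C)$.

For the lower bound, set $x_{d+1}=x_d-\sigma^2/2$. The second difference of $x$ at $k\in\{1,\dots,d\}$ is then $\sigma^2\ell'(x_k)$. Put
$$\underline x_k=\log\frac2{\sigma^2(k+k_0)^2}-\frac{k\sigma^2}2.$$
Its second difference is
$$-2\log\big(1-(k+k_0)^{-2}\big)\ge2(k+k_0)^{-2}\ge\sigma^2\ell'(\underline x_k).$$
The sequence $\underline x-x$ vanishes at $0$ and does not increase from $d$ to $d+1$. A positive maximum would therefore be attained in $\{1,\dots,d\}$. The second difference there would be positive, because $\ell'$ is strictly increasing. This is impossible, so $\underline x\le x$. $\square$

Next, we choose the radii. Put $\delta_k=(\sigma^2d/T)^{1/2}(k/d)^{2/5}\le1$. By (9),
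$$\sum_kb_k\delta_k^3\le C\sigma d^{3/10}\sum_{k\le d}k^{-4/5}\le C.\tag{10}$$

**Lemma 3.** *There are radii $\rho_j>0$ such that $2\sum_j\rho_j|\psi_j(k)|\le\delta_k$ for all $k$, and such that Assumption 2 holds for the $\alpha_j$ in (8) with $S=S(T,p)$.*

**Proof.** Let input $j$ have level $l$ and interval $[m_j,n_j]$ of length $L_j$. At level $0$, use $[0,d]$. With $d_l=2^{-l}d$, repeated halving gives $d_l\le L_j\le4d_l$.

At the index drawn by input $j$, the value of $\psi_j$ is the conditional standard deviation. This is at most $\sigma\sqrt{L_j}$, because the terms $w_ky_k^2$ only increase the precision of the random walk. At the other indices drawn up to level $l$, the value is zero. In between, $\psi_j$ is a conditional mean, so its second difference is $\sigma^2w_k\psi_j(k)$. By the maximum principle it is nonnegative there, hence convex, and it lies below its linear interpolant. Thus at most one input of each level affects a given $k$, and
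$$0\le\psi_j(k)\le3\sigma\min(k,L_j)/\sqrt{L_j}.$$

Since $\nu>2$, we can fix $\beta\in[1/10,1/2)$ with $\beta\nu>1$. Put
$$\rho_j=c\,(n_j/L_j)^\beta(d/n_j)^{1/10}.$$
If $\psi_j(k)\ne0$, then $\max(k,L_j)\le n_j\le k+L_j$. Consequently,
$$\rho_j\psi_j(k)\le Cc\,\sigma\sqrt d\,(k/d)^{2/5}\times\begin{cases}(d_l/k)^{1/2-\beta},&d_l\le k,\\(k/d_l)^{1/2},&d_l>k.\end{cases}$$
Summing over $l$ and taking $c$ small proves the first claim.

Level $l$ has at most $2^l$ inputs. The $i$th from the left has $n_j\ge id_l$, so $\rho_j\ge c'i^{\beta-1/10}2^{l/10}$. Therefore
$$\sum_j\rho_j^{-\nu}\le C\sum_{i\ge1}i^{-(\beta-1/10)\nu}\sum_{l:\,2^l\ge i}2^{-l\nu/10}\le C\sum_{i\ge1}i^{-\beta\nu}<\infty.$$
The other terms in Assumption 2 add up to at most
$$\sum_{l\ge0}2^l\Big(2^{-sl^2/2}+2^{1+l^2}\exp(-c'2^{l/10})\Big)<\infty.\qquad\square$$

**Lemma 4.** *With these radii, $W$ satisfies Assumption 1 with $M=M(T)$ and $\theta=\theta(T)<1$. Moreover, $\int W\phi_d\ge c(T)>0$.*

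**Proof.** We need two bounds for $|\operatorname{Im}y|\le1$. On this strip $\operatorname{Re}e^x\ge0$, so $\ell'''(x)=e^x(1-e^x)/(1+e^x)^3$ has modulus at most $e^{\operatorname{Re}x}$. Taylor's formula gives
$$|R_k(y)|\le b_k|y|^3e^{|y|}.\tag{11}$$
For real $x$ and $|t|\le1$, we also have $|1+e^{x+it}|\ge1+e^x\cos t$. Convexity of $\ell$ then gives
$$\operatorname{Re}D_k(y)\ge b_k\log\cos(\operatorname{Im}y)\ge-b_k(\operatorname{Im}y)^2.\tag{12}$$

Let $|\operatorname{Im}\zeta_j|<\rho_j$ for all $j$. Write $\zeta=\zeta'+\zeta''$, where
$$\zeta_j''=\operatorname{sgn}(\operatorname{Re}\zeta_j)\big(|\operatorname{Re}\zeta_j|-\rho_j\big)_+ .$$
Then $|\zeta_j'|\le2\rho_j$. The path splits as $y=y'+y''$, with $y''$ real and $|y_k'|\le\delta_k$. In particular, $W$ is holomorphic on this domain.

Let $B\ge1$. If $|y_k''|\le B\delta_k$, then (11) gives $\operatorname{Re}R_k(y_k)\le C_Bb_k\delta_k^3$. Otherwise, (12) gives
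$$\operatorname{Re}R_k(y_k)\le\tfrac12w_k(|y_k''|+\delta_k)^2+2w_k\delta_k^2\le\tfrac12(1+7/B)\,w_k(y_k'')^2.$$
Choose $B$ so that $\theta=(1+7/B)\theta_0<1$. Summing over $k$ and using (10) and Lemma 2, we obtain $\log|W(\zeta)|\le C+\frac\theta2|\zeta''|^2$. This is Assumption 1.

Under $\phi_d$, the variable $y_k$ is centered normal with variance at most $k\sigma^2\le T$. Jensen's inequality, (11) and (9) give
$$\log\int W\phi_d\ge-C\sum_kb_k(k\sigma^2)^{3/2}\ge-C\sigma\sqrt d\ge-C\sqrt T.\qquad\square$$

**Theorem 2.** *Let $T>0$ and $1<p<2$. There is $C=C(T,p)$ such that, for every bond in $\mathcal B_T$ and every prime $N$, the estimator (8) satisfies*
$$\mathbb E\,|\hat P/P-1|\le CN^{-1/p}.$$
*For each such bond and each $0<\delta<1$, at least a fraction $1-\delta$ of the generating vectors give a relative root mean square error of at most $C(\delta N)^{-1/p}$.*

**Proof.** Lemmas 3 and 4 verify the assumptions of Theorem 1 and show that $P_*\le CP$. Hence $\mathbb E\,(P_*e_a(f)/P)^p\le C/N$. The two claims follow from Jensen's and Markov's inequalities. $\square$

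**Remark 2.** The density in (8) does not depend on $N$, $p$ or $T$. By the first bound in Theorem 1, its normalized weights are also bounded uniformly on $\mathcal B_T$.

### 4.3. Gaussian and Student Densities and Their Mixtures

A *normal scale mixture* is the law of $m+\tau\Gamma^{1/2}Z$, where $Z\sim N(0,I_d)$, the matrix $\Gamma$ is positive definite, and $\tau>0$ is an independent scalar random variable. Let $\mathcal M_K$ be the class of mixtures of at most $K$ such laws. The class $\mathcal M_1$ contains the ODIS, LapIS and multivariate Student densities. The class $\mathcal M_2$ contains the two-component Gaussian mixtures of [6].

Fix $r_0\in(0,1]$ and $T>0$, and let $\sigma^2=T/d$. Since $\mathcal M_K$ is invariant under invertible affine maps, we work in the coordinates $\zeta$. Let $\Pi$ be the probability measure with density proportional to $W\phi_d$, that is, the zero-variance importance law.

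Apply Lemmas 3 and 4 with $p=3/2$, and choose $p_0>1$ with $p_0\theta<1$. Then $\int\Omega_\rho^{p_0}\phi\le1+C\rho^{-\nu}$, so $\int W^{p_0}\phi_d\le C$. Hölder's inequality gives, for every Borel set $A$,
$$\Pi(A)\le C\Big(\int_A\phi_d\Big)^{1-1/p_0}.\tag{13}$$
Thus the bulk of $\Pi$ lies where a standard normal law does. The next lemma shows that in many directions its tail is at least as heavy as that of a normal law with variance almost $9$.

**Lemma 5.** *Let $0<\epsilon<1/10$ and $c_1=1/(18(1-\epsilon)^4)$. There are numbers $\Lambda_1,\Lambda_2,\dots$, independent of $d$, with the following property. For every $I$ and all large $d$, there are orthonormal vectors $e_1,\dots,e_I\in\mathbb R^d$ such that*
$$\Pi(u\cdot\zeta>\Lambda)\ge e^{-c_1\Lambda^2}\quad\text{whenever }|u|=1,\ u\cdot e_i\ge1-\epsilon,\ \Lambda\ge\Lambda_i.$$

**Proof.** The integrals $\int g^2/t^2$ and $\int g'^2$ are invariant under $g(t)\mapsto\lambda^{1/2}g(t/\lambda)$. By (3), we can choose nonnegative $g_1,g_2,\ldots\in C_c^\infty(0,1)$ with disjoint supports close to zero, such that
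$$\int g_i'^2\,dt=1,\qquad1+2\int e^{-Tt/2}\,\frac{g_i(t)^2}{t^2}\,dt>9(1-\epsilon).$$

Consider the path $y_k=-\sqrt T\,g_i(k/d)$ as $d\to\infty$. Its increments satisfy $|\xi|^2\to1$. On its support, $k_0/k\to0$ and $w_ke^{-x_k}\to1$ uniformly. Hence (9) gives
$$\liminf_{d\to\infty}\sum_kw_ky_k^2\ge2\int e^{-Tt/2}\,\frac{g_i(t)^2}{t^2}\,dt.$$
Let $e_i$ be the input vector of this path, normalized to length one. Let $y^{(i)}$ and $\xi^{(i)}$ be the path and increments of $e_i$. For large $d$, the vectors $e_1,\dots,e_I$ are orthogonal, by (7) and the disjoint supports. By (7) and (9),
$$y^{(i)}\le0,\qquad|\xi^{(i)}|^2\le\frac1{9(1-\epsilon)},\qquad\sum_kb_k|y_k^{(i)}|\le C_i,$$
with $C_i$ independent of $d$.

Since $\ell$ is increasing, $D_k(y-t)\le D_k(y)+b_kt$ for $t\ge0$. By (6), translating a point by $\lambda e_i$, with $\lambda>0$, multiplies the density of $\Pi$ by at least
$$\exp\Big(-\frac{\lambda^2}{18(1-\epsilon)}-\lambda\,\xi^{(i)}\cdot\xi-\lambda C_i\Big).$$
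Under $\phi_d$, both $u\cdot\zeta$ and $\xi^{(i)}\cdot\xi$ are centered normal with variance at most one. By (13), there is $B=B(T)$ such that the set $\{|u\cdot\zeta|<B,\ |\xi^{(i)}\cdot\xi|<B\}$ has $\Pi$-measure at least $1/2$. Translating this set with $\lambda=(\Lambda+B)/(1-\epsilon)$ gives
$$\Pi(u\cdot\zeta>\Lambda)\ge\frac12\exp\Big(-\frac{(\Lambda+B)^2}{18(1-\epsilon)^3}-(B+C_i)\lambda\Big).$$
This exceeds $e^{-c_1\Lambda^2}$ beyond a threshold $\Lambda_i$ that does not depend on $d$. $\square$

We can now show that $K$ components cannot serve $K+1$ sample sizes.

**Theorem 3.** *Fix $r_0\in(0,1]$, $T>0$, $K\ge1$, $\gamma>1/8$ and $C_0>0$. There are primes $N_1,\dots,N_{K+1}$ such that the following holds for all large $d$, with $\sigma^2=T/d$. For every $q\in\mathcal M_K$, there is $N\in\{N_1,\dots,N_{K+1}\}$ such that every estimator*
$$\tilde P=\frac1N\sum_{i=1}^N\frac{G(X_i)\phi_d(X_i)}{q(X_i)},\qquad X_i\sim q,$$
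*with arbitrary dependence between the $X_i$, satisfies $\mathbb E\,|\tilde P/P-1|\ge C_0N^{-\gamma}$.*

**Proof.** For a Borel set $A$, let $Y$ be the contribution to $\tilde P/P$ of the points outside $A$. Then $|\tilde P/P-1|\ge1-Y-\#\{i:X_i\in A\}$, and hence
$$\mathbb E\,|\tilde P/P-1|\ge\Pi(A)-Nq(A).\tag{14}$$
We construct a suitable $A$. Put $c_2=(1-2\epsilon)/(2(1+2\epsilon)^2)$. Since $\gamma_0=c_1/(c_2-c_1)$ tends to $1/8$ as $\epsilon\to0$, we can fix $\epsilon\in(0,1/10)$ with $\gamma_0<\gamma$.

For a subspace $E$ with orthogonal projection $\operatorname{pr}_E$, define
$$\mathcal T(E)=\big\{(1-\epsilon)\dim E\le|\operatorname{pr}_E\zeta|^2\le(1+\epsilon)\dim E\big\}.$$
Chernoff's bound for the chi-square law and (13) give constants $c,C$, depending on $\epsilon$ and $T$, with two properties:

- **(i)** $\Pi(\mathcal T(E)^c)\le Ce^{-c\dim E}$.
- **(ii)** If $\operatorname{pr}_E\zeta$ is centered normal with covariance at least $(1+2\epsilon)I$, or at most $(1-2\epsilon)I$, on $E$, then $\mathcal T(E)$ has probability at most $e^{-c\dim E}$.

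Write the components of $q$ as $m_j+\tau_j\Gamma_j^{1/2}Z$ for $1\le j\le K$, and let $H=\{m_1,\dots,m_K\}^\perp$.

*Step 1: controlling the scales.* Rescale $\tau_j$ and $\Gamma_j$ so that $1$ is a median eigenvalue of $\Gamma_j$. Let $E_j^+$ and $E_j^-$ be the intersections of $H$ with the spans of the eigenvectors whose eigenvalues are at least $1$ and at most $1$, respectively. Both have dimension at least $d/2-K$. Apply (ii) conditionally on $\tau_j$. Under component $j$, the event
$$\mathcal T(E_j^+)\cap\mathcal T(E_j^-)\cap\{|\tau_j^2-1|\ge2\epsilon\}$$
has probability at most $e^{-c(d/2-K)}$.

*Step 2: choosing a block.* Let $2K/\epsilon\le J_1<\dots<J_{K+1}$ be integers, to be fixed in Step 4. Let $V_1,\dots,V_{K+1}$ be spanned by consecutive groups of $J_1,\dots,J_{K+1}$ of the vectors in Lemma 5.

Restrict the quadratic form of $\Gamma_j$ to $V_n\cap H$. Call an eigenvalue *large* if it is at least $(1+2\epsilon)/(1-2\epsilon)$. Call component $j$ *wide on* $V_n$ if there are at least $\epsilon J_n/(2K)$ large eigenvalues.

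There are $K+1$ blocks and $K$ components, so some block $V_n$ is not the last wide block of any component. Fix this $n$. Say that a component is of the *first kind* if it is wide on a later block, and of the *second kind* otherwise. A component of the second kind is not wide on $V_n$.

For a component of the first kind, let $E_j$ be spanned by the eigenvectors with large eigenvalues in such a later block. Then $\dim E_j\ge\epsilon J_{n+1}/(2K)$. By (ii), the event $\mathcal T(E_j)\cap\{\tau_j^2>1-2\epsilon\}$ has probability at most $e^{-c\dim E_j}$ under this component.

*Step 3: choosing a direction.* Inside $V_n\cap H$, let $U$ be the orthogonal complement of all eigenvectors with large eigenvalues of the components of the second kind. Its codimension in $V_n$ is at most $K+\epsilon J_n/2\le\epsilon J_n$. Since
$$\sum_{e_i\in V_n}|\operatorname{pr}_Ue_i|^2=\dim U\ge(1-\epsilon)J_n,$$
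there are $e_i\in V_n$ and a unit vector $u\in U$ with $u\cdot e_i\ge1-\epsilon$. Under a component of the second kind, the normal tail bound shows that $\{u\cdot\zeta>\Lambda,\ \tau_j^2<1+2\epsilon\}$ has probability at most $e^{-c_2\Lambda^2}$.

*Step 4: the event.* Let $A$ be the intersection of $\{u\cdot\zeta>\Lambda\}$ with the events $\mathcal T(E_j^\pm)$ and $\mathcal T(E_j)$ above. There are at most $3K$ of them. Put
$$D=\min\{d/2-K,\ \epsilon J_{n+1}/(2K)\},$$
omitting the second entry if $n=K+1$. For $\Lambda\ge\Lambda_i$, Lemma 5, (i) and Steps 1–3 give
$$\Pi(A)\ge e^{-c_1\Lambda^2}-3KCe^{-cD},\qquad q(A)\le e^{-c_2\Lambda^2}+2e^{-cD}.$$
Define $\Lambda=\Lambda(N)>0$ by $e^{(c_2-c_1)\Lambda^2}=4N$. Then
$$\Pi(A)-Nq(A)\ge\tfrac34(4N)^{-\gamma_0}-(3KC+2N)e^{-cD}.\tag{15}$$

We choose the parameters in the order $J_1,N_1,J_2,N_2,\dots,N_{K+1},d$. Given $J_1,\dots,J_n$, take the prime $N_n$ so large that $\Lambda(N_n)\ge\Lambda_i$ for all $e_i\in V_n$, and
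$$\tfrac12(4N_n)^{-\gamma_0}\ge C_0N_n^{-\gamma}.$$
Then take $J_{n+1}$, and at the end $d$, so large that the last term of (15) is at most $\frac14(4N_n)^{-\gamma_0}$ when $N=N_n$. None of these choices depends on $q$. For the index $n$ of Step 2, (14) and (15) prove the claim with $N=N_n$. $\square$

Since $C_0$ is arbitrary, no assignment of $N$-independent densities from $\mathcal M_K$ to the bonds in $\mathcal B_T$ gives a uniform relative error $O(N^{-\gamma})$ with $\gamma>1/8$.

**Remark 3.** The same family shows that the LapIS criterion in ([2], Theorem 4) needs correction. That criterion bounds the squared parameter of the weight function by a quantity of order $(\sigma^2w_d)^{-1}d^{-3/2}$. By (9), this quantity is at least $c\sqrt d$, so the criterion is met for large $d$. However, Lemma 5 and the Cauchy–Schwarz inequality on the sets $\{e_1\cdot\zeta>\Lambda\}$ give $\int W^2\phi_d=\infty$. The LapIS estimator then has infinite variance. The proof in [2] bounds the largest curvature from below, where a bound from above is required.

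## 5. Conclusions

For Rendleman–Bartter bonds with $r_0\le1$ and $\sigma^2d\le T$, an explicit density gives randomly shifted lattice rules a uniform relative error $O(N^{-1+\epsilon})$. The density thickens the tail of each bridge input separately. A bounded number of Gaussian or multivariate Student components, fixed independently of $N$, cannot give a uniform order above $1/8$.

The results have three limits. The constants are not explicit, and we report no numerical experiments. Theorem 3 does not cover densities that are retuned for each $N$, and we do not claim that the order $1/8$ is attained. Finally, we do not know the best uniform rate when $\sigma^2d$ is unbounded.

## Appendix A

We prove Lemma 1. Write $r=\rho/4$ and $v=v_\alpha$.

*The central part.* Let $Z'$ be standard normal, conditioned to lie in $[-r,r]$. Let $m_0$ be the law of $Z'$ plus an independent uniform point of the disc $|z|<3r$. Then $m_0$ is carried by $|z|<\rho$, where $\Omega_\rho=1$. Its density on $|z|<2r$ equals $1/(9\pi r^2)$. Put
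$$\bar g=\int g\,dm_0=\mathbb E\,g(Z'),\qquad V=\|g-\bar g\|_{L^p(m_0)},$$
where the identity is the mean value property. Cauchy's formula, averaged over a disc of radius $r$, gives
$$|g'(x)|\le CV/\rho\qquad(-r\le x\le r).\tag{A1}$$

*Nonzero frequencies.* Since $gv\to0$ at $\pm\infty$, integration by parts gives
$$c_h=\int(gv)'k_h\,dx,\qquad k_h=\frac{e^{-2\pi ih\Phi_\alpha}-1}{2\pi ih}\qquad(h\ne0).$$
Here $|k_h|\le\min(1/|h|,U)$, with $U=\min(\Phi_\alpha,1-\Phi_\alpha)\le e^{-x^2/2}+\alpha$. Comparing Riemann sums of mesh $1$ and $N$ with an integral, we find
$$\sum_{h\ne0}\omega(h)|k_h|^p\le4\int_0^\infty\min(1/t,U)^p\,dt\le CU^{p-1}.$$
Minkowski's inequality now yields
$$\Big(\sum_{h\ne0}\omega(h)|c_h|^p\Big)^{1/p}\le C\int\big(|g'|v+|g||v'|\big)U^s\,dx.\tag{A2}$$

Put $\chi=\alpha\kappa/q_\alpha$. Direct calculation gives
$$v\le\min\Big(2,\frac\phi{\alpha\kappa}\Big),\qquad\chi\le\min\Big(1,\frac{2\alpha\kappa}\phi\Big),\qquad|v'|\le(1+|x|)v\chi.$$
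Thus $\chi U^s\le C\alpha^s$, and $v\le2(\phi/(\alpha\kappa))^t$ for $0\le t\le1$. Taking $t=s$, $s/2$ and $1$ in turn, we obtain
$$\int vU^s\,dx\le C,\qquad\int|v'|U^s\,dx\le C\alpha^{s/2},\qquad v+|v'|\le C\alpha^{-1}(1+|x|)^3\phi.\tag{A3}$$

*Combining the estimates.* We have $|c_0|\le|\bar g|+\int_{|x|>r}|g|\phi$. By (A1)–(A3), the left side of (5) is at most
$$\big(|\bar g|^p+(CV/\rho)^p\big)^{1/p}+C\int_{-r}^r|g||v'|U^s\,dx+\frac C\alpha\int_{|x|>r}(|g|+|g'|)(1+|x|)^3\phi\,dx.\tag{A4}$$
Since $1/p=1/2+1/\nu$, Hölder's inequality in $\mathbb R^2$ and (4) bound the first term by $A_0\|g\|_{L^p(m_0)}$, with $A_0=1+C\rho^{-\nu}$.

In the last term, bound $|g(x)|+|g'(x)|$ by $C$ times the area integral of $|g|$ over the disc of radius $\min(1,\rho_0)$ about $x$. On this disc, $\Omega_\rho\le e^{\theta(|x|+1)^2/2}$. Since $\theta<1$,
$$(1+|x|)^3e^{\theta(|x|+1)^2/2}\phi(x)\le Ce^{-4|x|}.$$
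The last two terms of (A4) are therefore at most $\int|g|\,dm'$, where the measure $m'$ does not depend on $g$ and satisfies
$$A_1:=\int\Omega_\rho\,dm'\le C\big(\alpha^{s/2}+\alpha^{-1}e^{-\rho}\big).$$

Take $m=(A_0m_0+\Omega_\rho m')/(A_0+A_1)$. By Jensen's inequality, (A4) is at most $(A_0+A_1)\|g/\Omega_\rho\|_{L^p(m)}$. This proves (5). $\square$
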